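# Memory Limits in Online Auditing of Information Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that screens cascades for misinformation needs to decide early and to store little. The optimal sequential test of Oren-Loberman, Azar and Huleihel depends on the entire history of observed retweets. We determine how far this history can be compressed when retweets arrive in random order and genuine and fake items have the same stationary type frequencies. For every cascade tree and every memory budget, we prove an explicit lower bound on the detection delay. For almost every such pair of transition kernels, a two-stage algorithm matches the bound up to polylogarithmic factors. On a $b$-ary cascade with $n$ retweets and second eigenvalue $\lambda$, there are three regimes. If $b\lambda^2\le1$, then $s\le\sqrt n$ bits force a delay of about $n/s$, so a quickest auditor needs about as many bits as observations. If $b\lambda^4\ge1$, polylogarithmic memory is essentially as good as unlimited memory. In between, the optimal delay is the minimum of two power laws in $s$.

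## 1 Introduction

False stories tend to travel faster than true ones on social networks [4], so a platform that wants to stop them must decide after seeing a small part of each cascade. It must also follow many cascades at once, which limits what it can store about each.

Wei et al. [2] modeled successive retweets as a Markov chain of edge types. Their QuickStop rule stores only a posterior probability and the latest type. Oren-Loberman, Azar and Huleihel [1] placed the chain on the paths of the social graph and allowed retweets to be missed; see [3] for more than two classes. In the optimal test of [1], both the posterior update and the stopping thresholds depend on the whole history. A natural improvement would keep the speed of this test and recover the small state of QuickStop. This leads to our question.

> *How much of its history must an auditor remember in order to decide quickly?*

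The closest lower bound we know is due to Diakonikolas, Gouleakis, Kane and Rao [5]. They showed that testing uniformity on $n$ symbols with $s\le\sqrt n$ bits takes about $n/s$ samples. Recent work treats planted and high-dimensional testing problems [6, 7]. In our problem the observations are coordinates of a single Markov chain on a tree, and one stored bit may help to predict many of them. Information flow in such chains is classical [8, 9], with the Kesten–Stigum threshold $b\lambda^2=1$ playing a central role. Jain et al. [11] studied bounded memory for a different task, recovering the root by passing short messages up the tree. We know of no earlier delay–memory tradeoff for the auditing problem.

We answer the question on every tree, up to polylogarithmic factors, in the case where long-run type frequencies cannot separate the hypotheses. Theorem 1 is a lower bound for all auditors, however much computation they use. Theorem 2 matches it under a genericity assumption. Theorem 3 evaluates the answer on regular trees.

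We take three ideas from [5]: bounding the information gained at each step, noting that memory can hold only what the samples have supplied, and comparing a stored batch with a streamed batch. The comparison of sampling with and without replacement is in the spirit of [12, 13]. Our main technical step, Lemma 1, shows that a sparse sample says little about each hidden type. It is a high-probability counterpart, on arbitrary trees, of the principle of Janson and Mossel [10] that the second eigenvalue governs reconstruction from very noisy data.

**Notation.** We write $L=\log n$ and assume that $n$ is large. Constants $C,C_1,\dots$ depend only on the transition kernels (and on $b$ for $b$-ary trees), and $C$ may change from line to line. We write $x\lesssim y$ for $x\le L^Cy$, and $x=\tilde\Theta(y)$ for $x\lesssim y\lesssim x$. The point mass at $z$, as a row vector, is $e_z$.

## 2 Problem Formulation

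**Underlying graph.** The cascade is a directed tree with $n$ edges, known to the auditor. One edge $o$, the original post, leaves the source. We call the edges *events*. They form a tree $\mathcal T$ rooted at $o$, in which the parent $v^-$ of $v$ is the event that $v$ forwards. Degrees and depth are unrestricted.

We write $d(u,v)$ for distance in $\mathcal T$ and $u\wedge v$ for the last common ancestor. The subtree rooted at $w$ is $\mathcal T_w$, and $w\preceq v$ means $v\in\mathcal T_w$. Finally, $D_k(w)=\{v\in\mathcal T_w:d(w,v)=k\}$.

**Probabilistic information flow.** Each event has a type $W_v$ in a set $\mathcal Z$ of size $Z$. The item is genuine under $\mathcal H_0$ and fake under $\mathcal H_1$. Under $\mathcal H_I$, the type $W_o$ has an arbitrary law $\eta_I$. Every other event independently draws its type from $\alpha_I(\cdot|W_{v^-})$. Thus every path is a Markov chain, as in [1].

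Let $\lambda_I$ be the second largest modulus of an eigenvalue of $\alpha_I$. Put $\lambda=\max(\lambda_0,\lambda_1)$ and $\theta=\lambda^2$.

**Assumption 1.** Both kernels have positive entries and the same stationary law $\nu$, and $\lambda>0$.

The lower bound needs nothing more. The algorithm also uses the following condition.

**Assumption 2.**

- (a) We have $\lambda_0\ne\lambda_1$. The kernel with the larger value has a right eigenvector, possibly complex, with no zero entry and with eigenvalue of modulus $\lambda$.
- (b) For all nonnegative integers $(k,l)\neq(0,0)$, the two sets $\{\alpha_I^k(\cdot|z)\otimes\alpha_I^l(\cdot|z):z\in\mathcal Z\}$, $I=0,1$, have disjoint convex hulls.

**Observations and learning problem.** The events are reported in a uniformly random order $v_1,\dots,v_n$, independent of the types and the hypothesis. At time $t$ the auditor sees $(v_t,W_{v_t})$. Lower bounds in this model also apply to auditors that must work for every order.

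An *$s$-bit auditor* keeps a state $M_t\in\{0,1\}^s$. Its update is an arbitrary function of $M_{t-1}$, the new observation, the time, the tree and a free random string. It stops at a time $T\le n$ with a verdict $\delta\in\{0,1\}$. As in [1, 2], its risk for prior $\pi$ is
$$(1-\pi)c_{\rm I}\,\mathbb P_0(\delta=1)+\pi c_{\rm II}\,\mathbb P_1(\delta=0)+\pi c\,\mathbb E_1T .$$
Deciding without data costs $g(\pi)=\min\{(1-\pi)c_{\rm I},\pi c_{\rm II}\}$.

## 3 Main Results

### 3.1 Lower bound

Define two scores for each event,
$$a_w=\sum_{v\in\mathcal T_w}\theta^{d(w,v)},\qquad r_u=\sum_{v\in\mathcal T}\theta^{d(u,v)},$$
and let $a_{\max}=\max_wa_w$. For a nonnegative vector $x$ and real $k\ge0$, the sum of the $k$ largest entries is
$$\mathrm{Top}_k(x)=\max\Big\{\sum_u\iota_ux_u:0\le\iota_u\le1,\ \sum_u\iota_u\le k\Big\}=\min_{y\ge0}\Big\{ky+\sum_u(x_u-y)^+\Big\}.\tag{1}$$
For $s\ge1$, put
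$$\Psi_s(p)=p^2\big[\mathrm{Top}_s(a^2)+\mathrm{Top}_{s/p}(r)\big].$$

Here $p$ is the fraction of the cascade that has been seen. The first term corresponds to counting types in $s$ well-chosen subtrees. The second corresponds to storing the $s$ best individual observations. Since $\mathrm{Top}_{tk}\le t\,\mathrm{Top}_k$ for $t\ge1$,
$$\Psi_s(tp)\ge t\Psi_s(p),\qquad \Psi_{ts}(p)\le t\Psi_s(p),\qquad pa_{\max}\le\sqrt{\Psi_s(p)}.\tag{2}$$
Hence there is a unique $\Delta_s\in(0,n)$ with
$$\Psi_s(\Delta_s/n)=1 .$$

**Theorem 1 (Delay–memory lower bound).** *Under Assumption 1 there is a constant $C$ with the following property. For every tree, every $s\ge1$, every $s$-bit auditor and every integer $m\le\Delta_s/L^C$,*
$$\big|\mathbb P_1(T\le m,\delta=1)-\mathbb P_0(T\le m,\delta=1)\big|\le 1/L.\tag{3}$$
*Consequently:*

1. *If both error probabilities are at most $1/3$, then $\mathbb E_1T\ge\Delta_s/(4L^C)$.*
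2. *If $c\ge c_{\rm II}L^C/\Delta_s$, then the risk is at least $(1-1/L)g(\pi)$.*

### 3.2 Matching guarantees

**Theorem 2 (Achievability).** *Under Assumptions 1 and 2, for every tree and every $s\ge L^9$, some $s$-bit auditor has both error probabilities at most $1/L$ and satisfies $\mathbb E_0T,\mathbb E_1T\lesssim\Delta_s$.*

So the optimal delay is $\tilde\Theta(\Delta_s)$. Likewise, the optimal $s$-bit risk passes from nearly $0$ to nearly $g(\pi)$ as $c$ crosses a polylogarithmic window around $1/\Delta_s$.

**Proposition 1 (Genericity).** *Fix $Z\ge3$ and a positive law $\nu$. Assumption 2 holds for Lebesgue-almost every pair of positive kernels with stationary law $\nu$. For every $Z\ge2$, it also holds for $\alpha_I(z'|z)=\lambda_I\mathbb 1\{z=z'\}+(1-\lambda_I)/Z$ with distinct $\lambda_0,\lambda_1\in[0,1)$.*

**Proposition 2 (The value of memory).** *If $s$ is polylogarithmic in $n$, then $\Delta_s=\tilde\Theta(n/\|a\|_\infty)$. If $s\ge n$, then $\Delta_s=\Theta(n/\|a\|_2)$.*

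The second case includes auditors that store everything. Up to logarithms, keeping the history therefore speeds up detection by the factor $\|a\|_2/\|a\|_\infty$.

### 3.3 The algorithm

An offline stage selects a rate $p\le1/2$ and a *plan*. This is a list of triples $(w_j,A_j,B_j)$ with $A_j\subseteq D_k(w_j)$ and $B_j\subseteq D_l(w_j)$, for one *shape* $(k,l)\neq(0,0)$. We require:

- **(P1)** All the sets are disjoint, and $u\wedge v=w_j$ for $u\in A_j$, $v\in B_j$.
- **(P2)** Given $W_{w_j}$, the types on $A_j\cup B_j$ are independent of those on the earlier sets.

The *load* of the plan is $N=\sum_j\min(1,p|A_j|)$. Section 5.2 constructs the plan, a score function $\chi$ on $\mathcal Z^2$ and a threshold $t_0$. It also handles separately the easy case in which the whole stream may be read.

**Algorithm 1 (Online).**

1. Draw $(n_1,n_2,n-n_1-n_2)$ from the multinomial law with probabilities $(p,p,1-2p)$.
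2. Read $n_1$ observations. For each $A_j$ that is hit, keep a record of its observed type counts. Give an arbitrary verdict if more than $L^2(N+1)$ records are needed.
3. Read $n_2$ more observations. On seeing type $z'$ in $B_j$, add record $j$'s count of type $z$ to a counter $\mathsf C(z,z')$, for every $z$.
4. Declare fake if $\sum_{z,z'}\chi(z,z')\mathsf C(z,z')>t_0\,p^2\sum_j|A_j||B_j|$, and genuine otherwise.

## 4 Regular Cascades

**Theorem 3 (Three regimes).** *Let $\mathcal T$ be a complete $b$-ary tree, $b\ge2$, and put $\gamma=\log_b(1/\lambda^2)$. For $1\le s\le\sqrt n$, the following table gives $\Delta_s$ up to polylogarithmic factors.*

| Regime | Range of $\gamma$ | $\Delta_s$ |
|---|---|---|
| $b\lambda^2\le1$ | $\gamma\ge1$ | $n/s$ |
| $b\lambda^4<1<b\lambda^2$ | $1/2<\gamma<1$ | $\min\{n^\gamma s^{1/2-\gamma},\ (n/s^\gamma)^{1/(2-\gamma)}\}$ |
| $b\lambda^4\ge1$ | $\gamma\le1/2$ | $n^\gamma$ |

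*For $s\ge\sqrt n$, we have $\Delta_s=\tilde\Theta(n^{\min(\gamma,1/2)})$.*

Suppose that both assumptions hold. In the first regime, a quickest test reads about $\sqrt n$ observations and needs about $\sqrt n$ bits. For instance, take $c=n^{-1/2-\epsilon}$ with $0<\epsilon<1/4$. The unconstrained optimal risk then tends to zero, while every auditor with $n^{1/2-2\epsilon}$ bits is asymptotically no better than deciding without data.

In the second regime, the best use of memory changes with its amount. For $\gamma=3/4$, subtree counts are optimal up to $s=n^{1/7}$ and give delay $n^{3/4}s^{-1/4}$. From there to $s=\sqrt n$, stored observations are optimal and give delay $n^{4/5}s^{-3/5}$.

## 5 Proofs

Let $\alpha_{\min}$ be the smallest entry of the two kernels, and put $\kappa=1-\alpha_{\min}$. Fix an integer $K=\Theta(L)$ with $\lambda^K,\kappa^K\le n^{-20}$.

Expanding $a_w$ and summing over the common ancestors of each pair gives
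$$r_u\le\sum_{w\preceq u}\theta^{d(w,u)}a_w\le\frac{r_u}{1-\theta^2}.\tag{4}$$
By the Jordan form, in any fixed matrix norm,
$$\|\alpha_I^k-\mathbf 1\nu\|\le C(k+1)^Z\lambda^k .\tag{5}$$

### 5.1 Proof of Theorem 1

Fix either hypothesis and drop the index $I$. For $w\ne o$, define the innovation
$$\xi_w=e_{W_w}-\alpha(\cdot|W_{w^-}).$$
We first bound what a sparse sample reveals about one innovation. We then bound what $s$ bits can retain about all of them.

Call $S\subseteq\mathcal T$ *$p$-regular* if
$$|S\cap D_k(v)|\le2p|D_k(v)|+10L\qquad\text{for all }v\text{ and all }k\le K .$$
Let $S_w=S\cap\bigcup_{k\le K}D_k(w)$, and put
$$\sigma_w=\sum_{u\in S_w}\theta^{d(w,u)},\qquad h_w=\mathbb E[\xi_w|W_{w^-},W_{S\cap\mathcal T_w}],\qquad h'_w=\mathbb E[\xi_w|W_{w^-},W_{S_w}].$$

**Lemma 1.** *There is a constant $C_1$ such that, if $pa_{\max}\le L^{-C_1}$ and $S$ is a fixed $p$-regular set, then for every $w\ne o$,*
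$$\|h_w-h_w'\|_\infty\le n^{-10},\qquad \mathbb P\big(\|h'_w\|_\infty^2>L^{C_1}\sigma_w\big)\le n^{-10}.$$

*Proof.* If $w\in S$, then $h_w=h'_w=\xi_w$ and $\sigma_w\ge1$, so both claims hold. Assume $w\notin S$.

*Step 1: two contraction estimates.* We consider vectors in $\mathbb R^{\mathcal Z}$ modulo constants, with norm $|x|=\max x-\min x$. Define
$$F(x)(z)=\log\sum_{z'}\alpha(z'|z)e^{x(z')}.$$
Its Jacobian is the stochastic matrix $J_x(z,z')=\alpha(z'|z)e^{x(z')-F(x)(z)}$, and $J_0=\alpha$. Differentiating shows that each entry of $J_x$ is $1$-Lipschitz in $x$. Every row of $J_x$ dominates $\alpha_{\min}$ times the probability vector proportional to $e^x$. Therefore
$$|F(x)-F(x')|\le\kappa|x-x'|\qquad\text{for all }x,x'.\tag{6}$$

Near zero we need the rate $\lambda$. Let $\|x\|_*=\sup_{k\ge0}(\lambda e^{1/L})^{-k}|\alpha^kx|$, so that $\|\alpha x\|_*\le\lambda e^{1/L}\|x\|_*$. By (5), $|x|\le\|x\|_*\le\Gamma_0|x|$ with $\Gamma_0\lesssim1$.

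Put $\Gamma=\Gamma_0\log(e/\alpha_{\min})$, $\varepsilon=\lambda/(2Z\Gamma L)$ and $\vartheta=\theta e^{4/L}$. We have $\|(J_x-\alpha)y\|_*\le2Z\Gamma|x|\,\|y\|_*$. Integrating along a segment gives
$$\|F(x)-F(x')\|_*^2\le\vartheta\|x-x'\|_*^2\qquad\text{if }|x|,|x'|\le\varepsilon.\tag{7}$$

By the Markov property, $h'_w$ depends only on $W_{w^-}$ and the types of the topmost elements of $S_w$. Call the set of these elements $U$, and reveal their types one at a time. For $v$ on a path from $w$ to $U$, let $\mu_v(z)$ be the log-probability of the types revealed so far in $\mathcal T_v$, given $W_{v^-}=z$. Put $\mu_v=0$ for all other $v$. For $v\notin U$,
$$\mu_v=F(x_v),\qquad x_v=\sum_{v'\in D_1(v)}\mu_{v'}.$$

Write $\partial_u$ for the change caused by revealing $u$. Only the messages on the path to $u$ change. Also $|\partial_u\mu_u|\le\log(1/\alpha_{\min})$. So for $v\preceq v'\preceq u$, (6) gives
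$$\|\partial_u\mu_v\|_*\le\Gamma\kappa^{d(v,u)},\qquad\|\partial_u\mu_v\|_*\le\Gamma\kappa^{d(v,v')}\|\partial_u\mu_{v'}\|_* .\tag{8}$$

When all of $U$ is revealed, $h'_w=(J_{x_w}-J_0)(W_{w^-},\cdot)$, so $\|h_w'\|_\infty\le|x_w|$. To obtain $h_w$, continue by revealing the topmost elements of $S\cap\mathcal T_w$ that lie more than $K$ levels below $w$. This changes $x_w$ by at most $n\Gamma\kappa^K\le n^{-10}$, which proves the first claim. The second is trivial if $U$ is empty, so assume that it is not.

*Step 2: small quadratic variation keeps a message small.* We claim that there is $C_2$ such that, for $v\notin U$ and $0<y\le L^{-2}$,
$$\mathbb P\Big(\sum_u|\partial_ux_v|^2\le y,\ \text{ and }|x_v|>C_2\sqrt{yL}\text{ at some stage}\Big)\le n^{-11}.\tag{9}$$
At the price of a factor $1/\min_z\nu(z)$ in probability, assume $W_v\sim\nu$. Then $\rho(z)\propto\nu(z)e^{x_v(z)}$ is the posterior law of $W_v$ given the types revealed in $\mathcal T_v$. Hence $\rho(z)$ is a martingale, and its increments are at most $|\partial_ux_v|$ in absolute value.

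No element of $U$ descends from another. So each possible value of an increment has conditional probability at least $\alpha_{\min}$. Any centered variable $\zeta$ with this property satisfies $\mathbb Ee^{\zeta-C\zeta^2}\le1$, for a large constant $C$. Indeed, if $|\zeta|\le1/2$ always, use $e^{\zeta-\zeta^2}\le1+\zeta$. Otherwise, $e^{\zeta-C\zeta^2}$ is always at most $e^{1/(4C)}$, and it is at most $1/2$ with probability at least $\alpha_{\min}$.

Apply this to the increments multiplied by $\pm\tau/(2Cy)$, and use the maximal inequality for nonnegative supermartingales. The probability that the squared increments sum to at most $y$ while $|\rho(z)-\nu(z)|$ reaches $\tau$ is at most $2e^{-\tau^2/(4Cy)}$. Take $\tau$ to be a large constant times $\sqrt{yL}$, which is $o(1)$. Since $x_v=\log(\rho/\nu)$ modulo constants, (9) follows.

*Step 3: bounding the quadratic variation.* We use weights that decay slowly near an observation, where only (6) is available, and at rate $\vartheta$ farther away.

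Fix $\beta\in(\max(\kappa^2,\theta),1)$, so that $\vartheta\le\beta$ for large $n$. Put $y_0=\min\{L^{-2},\varepsilon^2/(C_2^2L)\}$. Choose a positive integer $k_0=O(\log L)$ with $\Gamma^2\kappa^{2k_0}\le\beta^{k_0}/2$. For an integer $R\ge k_0$, define
$$\phi(k)=2\Gamma^2\beta^{\min(k,R)}\vartheta^{(k-R)^+},\qquad\Phi_v=\sum_{u\in U\cap\mathcal T_v}\phi(d(v,u)),\qquad y_v=\sum_{v'\in D_1(v)}\Phi_{v'} .$$
Since $\phi(k+1)\ge\vartheta\phi(k)$, we have $\Phi_v\ge\vartheta y_v\ge\theta y_v$.

Let $\Phi_v^{\rm far}$ collect the terms of $\Phi_v$ with $d(v,u)>R$. If $pa_{\max}\le\theta^R$, regularity gives
$$\Phi_v^{\rm far}\le2\Gamma^2\beta^Re^{4K/L}\Big(2\theta^{-R}pa_v+\frac{10L}{1-\theta}\Big)\le C\Gamma^2\beta^RL .$$
Choose $R=O(\log L)$ so that the right side is at most $\theta^{k_0+1}y_0$. Then choose $C_1$ with $L^{-C_1}\le\theta^R$.

For each $v\notin U$ with $0<y_v\le y_0$, exclude the event in (9) with $y=y_v$. The excluded probability is at most $n^{-10}$. On the remaining event we prove, by induction upward from $U$, that
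$$O_v:=\sum_u\|\partial_u\mu_v\|_*^2\le\Phi_v .$$
For $v\in U$ this follows from (8). For $v\notin U$, each revelation affects at most one child, so $\sum_u\|\partial_ux_v\|_*^2\le y_v$ by induction.

If $y_v\le y_0$, then $|x_v|\le\varepsilon$ at every stage. Hence (7) gives $O_v\le\vartheta y_v\le\Phi_v$.

If $y_v>y_0$, then (8) and the induction hypothesis give
$$O_v\le\sum_{\substack{u\in U\cap\mathcal T_v\\ d(v,u)<k_0}}\Gamma^2\kappa^{2d(v,u)}+\frac{\beta^{k_0}}2\sum_{v'\in D_{k_0}(v)}\Phi_{v'} .$$
An element of $U$ at distance $k\le R$ contributes at most $\phi(k)/2$ to the right side. One at distance $k>R$ contributes at most $\theta^{-k_0}\phi(k)/2$. Thus
$$O_v\le\tfrac12\Phi_v+\tfrac12\theta^{-k_0}\Phi_v^{\rm far}\le\tfrac12\Phi_v+\tfrac12\theta y_0\le\Phi_v .$$

Finally, $\phi(k)\lesssim\theta^k$ for $k\le K$, so $y_w\lesssim\sigma_w$. If $y_w\le y_0$, then $\|h'_w\|_\infty^2\le|x_w|^2\le C_2^2Ly_w$. Otherwise $\|h'_w\|_\infty^2\le1\le y_w/y_0$. In both cases $\|h'_w\|_\infty^2\lesssim\sigma_w$, and enlarging $C_1$ completes the proof. ∎

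By averaging, it suffices to prove (3) for each value of the auditor's random string, so fix that string. Add two absorbing states that record the verdict after stopping. Then $M_t$ takes at most $2^{s+1}$ values. The next lemma is the standard subgaussian entropy inequality.

**Lemma 2.** *Suppose that $\mathbb Ee^{\langle y,Y\rangle}\le\Lambda e^{\|y\|_2^2/2}$ for all $y$, and that $M$ takes at most $2^{s+1}$ values. Then $\mathbb E\|\mathbb E[Y|M]\|_2^2\le2\log(2^{s+1}\Lambda)$.*

*Proof.* For $y=\mathbb E[Y|M=i]$, Jensen's inequality gives $\mathbb P(M=i)e^{\|y\|_2^2}\le\Lambda e^{\|y\|_2^2/2}$. Take logarithms and average over $i$. ∎

**Lemma 3.** *If $pa_{\max}\le L^{-C_1}$ and $t\le pn$, then*
$$\sum_v\mathbb E\big\|\mathbb P(W_v=\cdot\,|M_t)-\nu\big\|_2^2\lesssim a_{\max}+\Psi_s(p)/p.\tag{10}$$

*Proof.* Write $M=M_t$ and $S=\{v_1,\dots,v_t\}$. By Jensen's inequality, conditioning also on $v_1,\dots,v_t$ can only increase the left side.

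Exponential moments for sampling without replacement are at most those for sampling with replacement [14, Theorem 4]. So $\mathbb Ee^{|S\cap D|}\le e^{2p|D|}$ for every set $D$. Hence $S$ fails to be $p$-regular with probability at most $(K+1)n^{-9}$, and this case contributes at most $1$. Now fix $v_1,\dots,v_t$ with $S$ regular.

The state $M$ is then a function of $W_S$. By the Markov property, $h_w=\mathbb E[\xi_w|W_{\mathcal T\setminus\mathcal T_w},W_S]$. Therefore $\mathbb E[\xi_w|M]=\mathbb E[h_w|M]$.

Fix a coordinate $z$. Put $\tau_w=(L^{C_1}\sigma_w)^{1/2}$ and
$$\bar h_w=h'_w(z)\mathbb 1\{|h'_w(z)|\le\tau_w\},\qquad Y_w=\frac{\bar h_w-\mathbb E[\bar h_w|W_{w^-}]}{2\tau_w},$$
with $Y_w=0$ if $\tau_w=0$. Then $|Y_w|\le1$ and $\mathbb E[Y_w|W_{\mathcal T\setminus\mathcal T_w}]=0$. Since $\mathbb E[h'_w|W_{w^-}]=0$, Lemma 1 gives $\mathbb E(h_w(z)-2\tau_wY_w)^2\le4n^{-10}$.

List, in order of depth, the events $w$ whose depth lies in one residue class modulo $K+1$. Every variable preceding $Y_w$ depends only on types outside $\mathcal T_w$. The list is therefore a martingale difference sequence, and by Hoeffding's lemma it satisfies the hypothesis of Lemma 2 with $\Lambda=1$.

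Let $\iota_w\in[0,1]$ be the average over $z$ of $\mathbb E(\mathbb E[Y_w|M])^2$. Summing over residue classes, we obtain
$$\sum_w\iota_w\lesssim s,\qquad\mathbb E\|\mathbb E[\xi_w|M]\|_2^2\lesssim\sigma_w\iota_w+n^{-10}.\tag{11}$$

Next, telescoping along the path to $v$ gives
$$e_{W_v}-\nu=(e_{W_o}-\nu)\alpha^{d(o,v)}+\sum_{o\ne w\preceq v}\xi_w\alpha^{d(w,v)} .$$
Each row vector here has sum zero, so (5) applies. The terms at distance more than $K$ have total norm at most $n^{-10}$. Condition on $M$, apply Cauchy–Schwarz to the at most $K+1$ other terms, and sum over $v$. By (11), the left side of (10), for this fixed order, is
$$\lesssim a_o+\sum_{w\ne o}a_w\sigma_w\iota_w .$$

When $\sigma_w>0$, let $u(w)$ be an element of $S_w$ closest to $w$. Regularity gives
$$\sigma_w\le2pa_w+\frac{10L}{1-\theta}\,\theta^{d(w,u(w))}.$$
By (1) and (11), the first term contributes $\lesssim p\,\mathrm{Top}_s(a^2)$. For the second, group the events $w$ by $u(w)$ and use (4):
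$$\sum_{w:\,\sigma_w>0}\iota_wa_w\theta^{d(w,u(w))}\le\frac1{1-\theta^2}\sum_{u\in S}r_u\max_{w:\,u(w)=u}\iota_w\lesssim\mathrm{Top}_s(r\mathbb 1_S).$$
The last step holds because the maxima lie in $[0,1]$ and their sum is $\lesssim s$. Finally, average over the order. By (1),
$$\mathbb E\,\mathrm{Top}_s(r\mathbb 1_S)\le\min_{y\ge0}\Big\{sy+p\sum_u(r_u-y)^+\Big\}=p\,\mathrm{Top}_{s/p}(r).\qquad∎$$

We can now prove (3). Assume $m\ge1$ and put $p=m/n$. By (2), $\Psi_s(p)\le L^{-C}$ and $p\le pa_{\max}\le L^{-C/2}$. So Lemma 3 applies when $C$ is large.

Let $\mathbb Q$ be the experiment in which the same auditor receives independent pairs with law $\mathsf u\otimes\nu$, where $\mathsf u$ is uniform on $\mathcal T$. This experiment does not depend on the hypothesis. The chain rule and data processing give
$$\mathrm{KL}(\mathbb P^{M_m}\|\mathbb Q^{M_m})\le\sum_{t<m}\mathbb E\,\mathrm{KL}\big(\mathbb P((v_{t+1},W_{v_{t+1}})\in\cdot\,|M_t)\,\big\|\,\mathsf u\otimes\nu\big).\tag{12}$$

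Fix $t$, and now let $Y_v=\mathbb 1\{v\in\{v_1,\dots,v_t\}\}-t/n$. Then
$$\mathbb P(v_{t+1}=v,W_v=z|M_t)=\frac{\mathbb P(W_v=z|M_t)}n-\frac{\mathbb E[Y_v\mathbb 1\{W_v=z\}|M_t]}{n-t}.$$
Bound KL by the chi-square divergence, and use $t\le n/2$ and Jensen's inequality. Writing $W$ for the vector of all types, the $t$-th term of (12) is at most a constant times
$$\frac1n\Big(\sum_v\mathbb E\|\mathbb P(W_v=\cdot\,|M_t)-\nu\|_2^2+\mathbb E\|\mathbb E[Y|M_t,W]\|_2^2\Big).$$

Given $W$, the observed set is a uniform $t$-subset. Equivalently, it is a Bernoulli$(t/n)$ subset conditioned on having size $t$, an event of probability at least $1/(n+1)$. So Lemma 2 applies conditionally on $W$, with $\Lambda=n+1$. We also have $\mathbb E\|Y\|_2^2\le m$. Since every $r_u\ge1$,
$$\mathbb E\|\mathbb E[Y|M_t,W]\|_2^2\lesssim\min(s,m)\le p\,\mathrm{Top}_{s/p}(r)\le\Psi_s(p)/p .$$

Together with Lemma 3, this shows that (12) is $\lesssim pa_{\max}+\Psi_s(p)\le2L^{-C/2}$. The hidden power of $L$ does not depend on $C$. For large $C$, Pinsker's inequality therefore puts both $\mathbb P_0^{M_m}$ and $\mathbb P_1^{M_m}$ within total variation distance $1/(2L)$ of $\mathbb Q^{M_m}$. The event $E=\{T\le m,\delta=1\}$ is determined by $M_m$, so (3) follows.

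For the two consequences, take $m=\lfloor\Delta_s/L^C\rfloor$. In the first case, $\mathbb P_1(T>m)\ge2/3-\mathbb P_1(E)\ge1/3-1/L\ge1/4$. In the second, $c(m+1)\ge c_{\rm II}$, so the risk is at least
$$(1-\pi)c_{\rm I}\mathbb P_0(E)+\pi c_{\rm II}(1-\mathbb P_1(E))\ge(1-1/L)g(\pi).\qquad∎$$

### 5.2 Proof of Theorem 2

The statement is symmetric in the hypotheses, so assume $\lambda=\lambda_1>\lambda_0$.

**The score.** Let $\alpha_1f=\lambda e^{\mathrm i\omega}f$, where $f$ has no zero entry and $\|f\|_\infty=1$. Then $\nu f=0$. Hence $\|\alpha_0^kf\|_\infty\le C\lambda_*^k$ for some fixed $\lambda_*\in(\lambda_0,\lambda)$.

For shape $(k,l)$, consider
$$\chi(z,z')=\mathrm{Re}\big(e^{\mathrm i\omega(l-k)}f(z)\overline{f(z')}\big).$$
Under $\alpha_I^k(\cdot|x)\otimes\alpha_I^l(\cdot|x)$, its mean equals $\lambda^{k+l}|f(x)|^2$ if $I=1$. If $I=0$, the mean is at most $C\lambda_*^{k+l}$.

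So there is a constant $c_0>0$ such that all but finitely many shapes have a threshold $t_0$ with the following property:
$$\text{for every }x,\text{ the mean of }\chi\text{ is }\ \begin{cases}\ge t_0+c_0\lambda^{k+l}&\text{if }I=1,\\ \le t_0-c_0\lambda^{k+l}&\text{if }I=0.\end{cases}\tag{13}$$
For each exceptional shape, Assumption 2(b) supplies a separating function $\chi$ with $|\chi|\le1$. After decreasing $c_0$, (13) holds for every shape.

**The error of a plan.** Consider a plan with $k,l\le K$. Define its *gain* and *density* by
$$G=p^2\theta^{k+l}\sum_j|A_j||B_j|,\qquad H=1+\max p\theta^i|A\cap D_i(v)| .$$
The maximum is over $i\ge0$, $v\in\mathcal T$, and all sets $A$ among the $A_j$ and $B_j$.

**Lemma 4.** *Algorithm 1 uses $O(L^3(N+1))$ bits and at most $2np$ observations in expectation. Each error probability is at most $L^{-2}+CL^2H^2/G$.*

*Proof.* Independently of the others, each event falls in the first batch $S_1$ with probability $p$ and in the second batch $S_2$ with probability $p$. The expected number of records is at most $N$, so overflow has probability at most $L^{-2}$. Each record and counter takes $O(L)$ bits.

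Without overflow, the statistic is $\sum_jX_j$, where
$$X_j=\sum_{u\in A_j\cap S_1}\ \sum_{v\in B_j\cap S_2}\chi(W_u,W_v).$$
We claim that, under both hypotheses,
$$\mathbb EX_j^2\le CL^2H^2p^2|A_j||B_j|.\tag{14}$$
For an exceptional shape, $p|A_j|$ and $p|B_j|$ are at most $CH$. Then (14) follows from $|X_j|\le|A_j\cap S_1||B_j\cap S_2|$.

For any other shape, $|X_j|$ is at most the product of $|\sum_{A_j\cap S_1}f(W_u)|$ and $|\sum_{B_j\cap S_2}f(W_v)|$. By (P1), these factors are independent given $W_{w_j}$. If $u,u'\in A_j$ have their last common ancestor $i$ levels above them, then
$$\big|\mathbb E[f(W_u)\overline{f(W_{u'})}\,|W_{w_j}]\big|\le\|\alpha_I^if\|_\infty^2\le C\theta^i .$$
For given $u$ and $i$, there are at most $H/(p\theta^i)$ such $u'$. So the first factor has conditional second moment at most $CLHp|A_j|$. The same argument applies to the second factor, and (14) follows.

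Put $V=p^2\sum_j|A_j||B_j|$. By (P1), (P2) and (13), the sum $\sum_j\mathbb E[X_j|X_1,\dots,X_{j-1}]$ lies on the correct side of $t_0V$ with margin at least $c_0\lambda^{k+l}V$. The rest of the statistic is a martingale with variance at most $CL^2H^2V$. Since $G=\theta^{k+l}V$, Chebyshev's inequality finishes the proof. ∎

**Choosing the plan.** Put $s'=s/L^4$ and $p=L^{28}\Delta_s/n$. By (2), $\Psi_{s'}(p)\ge L^{24}$.

Suppose first that $p>1/2$. Then $n\lesssim\Delta_s$, and the auditor may read everything. It records the types of $\lceil L^2\rceil$ fixed non-root events and their parents, and compares the average score of shape $(0,1)$ with $t_0$. When the events are ordered by depth, each score satisfies (13) conditionally on the earlier ones. Chebyshev's inequality gives error $O(L^{-2})$.

Now let $p\le1/2$. By Lemma 4, it suffices to find a plan with
$$N\le s'+1,\qquad G\ge L^4H^2.\tag{15}$$

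*Case 1: $pa_w\ge L^8$ for some $w$.* Some $k\le K$ has $p\theta^k|D_k(w)|=\Omega(L^7)$. Start with $D=D_k(w)$. For $0\le i\le k$, give each $v\in D_{k-i}(w)$ the weight $p\theta^i|D\cap\mathcal T_v|$. While $w$ has weight at least $4$, repeat the following round.

Choose a deepest $v$ of weight at least $4$. Since $p\le1$, its index $i$ is at least $1$, and each child contributes less than $4\theta$ to its weight. Take a minimal set of children contributing at least $4$ in total. This total is less than $8$.

Move these children into a first group until it contributes at least $2(1-\theta)$. That group contributes less than $2+2\theta$, so the remaining group also contributes at least $2(1-\theta)$. Let $A$ and $B$ be the parts of $D$ in the subtrees of the two groups. Output $(v,A,B)$ and delete $A\cup B$ from $D$.

Each round lowers the weight of $w$ by less than $8$. So there are $\Omega(L^7)$ rounds, and $\Omega(L^6)$ of them share one shape $(i,i)$. Keep $\lceil L^5\rceil$ of those. Their top events have equal depth and their groups of children are disjoint, so (P1) and (P2) hold. Moreover, $H\le9$, $G\ge4(1-\theta)^2L^5$ and $N\le L^5+1\le s'+1$. This gives (15).

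*Case 2: $pa_{\max}<L^8$.* Now every plan has $H\le2L^8$. Give each ordered pair $(u,v)$ of distinct events the weight $\theta^{d(u,v)}$. We consider two families of pairs.

The first family consists of the pairs in which $u$ is among the $\lceil s'/p\rceil$ events with largest $r_u$ (all events, if there are fewer). Since $r_u\ge1+\theta$, we have $r_u-1\ge\theta r_u/2$. So this family has weight at least $\frac\theta2\mathrm{Top}_{s'/p}(r)$.

For the second family, put
$$q_w=a_w^2-\theta^2\sum_{v\in D_1(w)}a_v^2 .$$
The pairs with last common ancestor $w$ have total weight $q_w-1$. Let $w^*$ be a child of $w$ with largest score $a$, and take $a_{w^*}=0$ if $w$ is a leaf. Since $\theta\sum_{v\in D_1(w)}a_v\le a_w$,
$$a_w^2\le q_w+\theta a_wa_{w^*}\le q_w+\tfrac\theta2(a_w^2+a_{w^*}^2).$$
The map $w\mapsto w^*$ is injective and $\mathrm{Top}$ is subadditive. Hence $\mathrm{Top}_{s'}(q)\ge(1-\theta)\mathrm{Top}_{s'}(a^2)$.

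The second family consists of the pairs whose last common ancestor is among the $\lceil s'\rceil$ events with largest $q_w$. Its weight is at least
$$\mathrm{Top}_{s'}(q)-\min(s',n)\ge(1-\theta)\mathrm{Top}_{s'}(a^2)-\mathrm{Top}_{s'/p}(r).$$

One of the two families therefore has weight $\Omega(\Psi_{s'}(p)/p^2)$. Take that family and discard the pairs at distance more than $K$, whose total weight is at most $1$. Classify the remaining pairs by $k=d(u\wedge v,u)$, by $l=d(u\wedge v,v)$, and by the depth of $u\wedge v$ modulo $K+1$. Keep the heaviest of these at most $(K+1)^3$ classes.

Color all events red or blue by independent fair coins. Keep a pair if the path from $u\wedge v$ to $u$ is trivial or starts with a red child, and the path to $v$ is trivial or starts with a blue child. Some coloring retains at least a quarter of the weight.

The surviving pairs with last common ancestor $w$ form a product $A_w\times B_w$. Order these products by the depth of $w$. The residue condition puts all earlier sets outside $\mathcal T_w$, so (P1) and (P2) hold.

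The load is at most $p\lceil s'/p\rceil$ for the first family and at most $\lceil s'\rceil$ for the second. The gain is $\Omega(\Psi_{s'}(p)/L^3)=\Omega(L^{21})$, whereas $L^4H^2\le4L^{20}$. This gives (15). ∎

### 5.3 Proof of Proposition 1

A kernel with stationary law $\nu$ is determined by its restriction $\mathsf A$ to $\{f:\nu f=0\}$. The positive kernels correspond to an open set of such operators. The spectral radius is homogeneous and almost everywhere nonzero, so $\lambda_0\ne\lambda_1$ almost everywhere.

An eigenvector of $\mathsf A$ that vanishes at $z$ is annihilated by the functionals $f\mapsto(\mathsf A^if)(z)$, $0\le i\le Z-2$. Their determinant is a polynomial in $\mathsf A$. It is not identically zero, because every nonzero functional is cyclic for some operator. Hence (a) holds almost everywhere.

For (b), it suffices that the $2Z$ product laws be linearly independent. For each of the countably many shapes, dependence is an algebraic condition, so one independent example is enough.

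Take $\alpha_I(\cdot|z)=\nu+\lambda_Iy_z$, with $y_z=e_z-\nu$ and $0<\lambda_0<\lambda_1<1$. Suppose that, for real vectors $\rho_0,\rho_1$, the tensor
$$\sum_z\rho_I(z)(\nu+\lambda_I^ky_z)\otimes(\nu+\lambda_I^ly_z)$$
does not depend on $I$. Split each factor into its component along $\nu$ and its zero-sum component. Then none of the following depends on $I$:
$$\lambda_I^{k+l}\sum_z\rho_I(z)\,y_z\otimes y_z,\qquad\sum_z\rho_I(z),\qquad\lambda_I^{\min(k,l)}\sum_z\rho_I(z)y_z .$$

Any $Z-1$ of the $y_z$ form a basis of the zero-sum space, and the last has no zero coordinate in that basis. For $Z\ge3$, the tensors $y_z\otimes y_z$ are therefore independent. The first quantity now gives $\rho_0=(\lambda_1/\lambda_0)^{k+l}\rho_1$. The second then forces both vectors to have sum zero. The third consequently gives $\rho_0=(\lambda_1/\lambda_0)^{\min(k,l)}\rho_1$. Since $\min(k,l)<k+l$, both vectors vanish.

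For the explicit kernels in the proposition, every nonzero vector with mean zero is an eigenvector, which gives (a). Under each product law, the two coordinates agree with probability $1/Z+(1-1/Z)\lambda_I^{k+l}$, which gives (b). ∎

### 5.4 Proof of Proposition 2

By (4), $r_u\le a_{\max}/(1-\theta)$. Hence
$$(pa_{\max})^2\le\Psi_s(p)\le s(pa_{\max})^2+\frac{s\,pa_{\max}}{1-\theta},$$
which proves the first claim. For $s\ge n$ and $p\le1$, we have $\Psi_s(p)=p^2(\|a\|_2^2+\sum_ur_u)$. Summing (4) over $u$ gives $\sum_ur_u\le\|a\|_2^2$, which proves the second. ∎

### 5.5 Proof of Theorem 3

Put $\bar\gamma=\min(\gamma,1)$. There are $\Theta(n/b^i)$ events at height $i$ above the leaves, and each has
$$a_w=\sum_{j\le i}(b\theta)^j=\tilde\Theta\big(b^{i(1-\bar\gamma)}\big).$$
So the $j$-th largest entry of $a$ is $\tilde\Theta((n/j)^{1-\bar\gamma})$.

If $\gamma\le1/2$, then $\|a\|_2$ and $\|a\|_\infty$ are both $\tilde\Theta(n^{1-\gamma})$. Since $\Delta_s$ is nonincreasing in $s$, Proposition 2 gives $\Delta_s=\tilde\Theta(n^\gamma)$ for all $s$.

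If $\gamma>1/2$, then $\theta b^{1-\bar\gamma}<1$, so (4) gives $r_u=\tilde\Theta(a_u)$. Summing the largest entries, we find for $s,m\le n$ that
$$\Psi_s(m/n)=\tilde\Theta\Big(m^2n^{-2\bar\gamma}s^{2\bar\gamma-1}+\frac{m^2}n\min(s/m,1)^{\bar\gamma}\Big).$$
By (2), a polylogarithmic error in $\Psi_s$ changes $\Delta_s$ by at most a polylogarithmic factor. Therefore
$$\Delta_s=\tilde\Theta\Big(\min\Big\{n^{\bar\gamma}s^{1/2-\bar\gamma},\ \max\big\{\sqrt n,\ (n/s^{\bar\gamma})^{1/(2-\bar\gamma)}\big\}\Big\}\Big).$$
This gives all remaining cases with $s\le n$, and $\Delta_s$ is constant for $s\ge n$. ∎

## 6 Conclusion

On tree cascades with matching stationary laws and generic kernels, the optimal delay of an $s$-bit auditor is $\Delta_s$ up to polylogarithmic factors. The history dependence of the test in [1] therefore cannot be removed in general. On regular trees with $b\lambda^2\le1$, reducing memory to polylogarithmic size squares the delay, whereas for $b\lambda^4\ge1$ it costs only polylogarithmic factors. We have not optimized the logarithms. Graphs in which paths merge, and observation orders that follow the growth of the cascade, remain open.

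## References

[1] M. Oren-Loberman, V. Azar and W. Huleihel. Online auditing of information flow. arXiv:2310.14595, 2023.

[2] H. Wei, X. Kang, W. Wang and L. Ying. QuickStop: A Markov optimal stopping approach for quickest misinformation detection. *Proc. ACM Meas. Anal. Comput. Syst.* 3(2), 2019.

[3] D. Toma and W. Huleihel. Sequential classification of misinformation. arXiv:2409.04860, 2024.

[4] S. Vosoughi, D. Roy and S. Aral. The spread of true and false news online. *Science* 359, 2018.

[5] I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

[6] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[7] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[8] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1966.

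[9] E. Mossel and Y. Peres. Information flow on trees. *Ann. Appl. Probab.* 13, 2003.

[10] S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32, 2004.

[11] V. Jain, F. Koehler, J. Liu and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.

[12] J. Jaeger and S. Tessaro. Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*, 2019.

[13] I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
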